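\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}

\def\la{\lambda}
\def\La{\Lambda}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\one{\mathbf 1}

\newtheorem{thm}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\title{A Short Proof of the Stability and Convergence Criteria for Friedkin--Johnsen Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Friedkin--Johnsen model, agents on a fixed finite network average their opinions while some of them stay attached to their prejudices. Parsegov, Proskurnikov, Tempo and Friedkin found necessary and sufficient conditions for the stability and convergence of this model and of its extension to interdependent topics.

We prove these criteria in full by reversing the usual order of the argument. A maximum principle, applied to the asymptotic oscillations of the opinions, shows that all opinions converge once those of the oblivious agents do, provided that the matrix coupling the topics has bounded powers. Stability of the non-oblivious part of the network follows by taking this matrix to be the number $-1$. The scalar theorem and the multidimensional convergence theorem thus need no Perron--Frobenius theory, no decay estimate for matrix powers and no infinite series. We also give a direct proof of the ergodic theorem for the associated gossip protocol in networks without oblivious agents. There the coupling matrix need only have bounded powers, instead of being stochastic.
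\end{abstract}

\section{Introduction}

Repeated averaging of opinions \cite{DeGroot} tends to produce agreement, whereas real groups often remain divided. The Friedkin--Johnsen (FJ) model \cite{FJ} accounts for this by letting \emph{stubborn} agents return to their initial opinions at every step. Parsegov, Proskurnikov, Tempo and Friedkin \cite{PPTF} extended the model to several topics, coupled by a matrix $C$. Their central result is a complete description of stability and convergence, given in \cite[Theorem~1]{PPTF} for scalar opinions and in \cite[Theorems~2 and~3]{PPTF} for vector opinions. It is phrased in terms of the \emph{oblivious} agents, who are not influenced by any stubborn agent, even indirectly.

The usual proof of convergence has three stages. First, a graph argument shows that the block of the system describing the non-oblivious agents is Schur stable. Second, the powers of this block are bounded by a geometric sequence. Third, this bound is used to pass to the limit in the convolution of the powers with the input coming from the oblivious agents. The last two stages are often left to standard linear systems theory.

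Several versions of the first stage are available. In \cite{PPTF} it rests on the Perron--Frobenius theorem and two lemmas about maximal stochastic submatrices. Frasca, Ravazzi, Tempo and Ishii \cite[Lemma~5]{Frasca} track the rows with sum less than one in successive powers of a substochastic matrix, and deduce geometric decay; a detailed and sharp form of this argument is in \cite[Theorem~2.5]{Azimzadeh}. Proskurnikov and Cao \cite{ProCao} use a theorem on recurrent averaging inequalities, a subject developed further in \cite{RAI}. Another proof is sketched in \cite[Theorem~21]{Tutorial}. The shortest version we know applies Taussky's maximum argument \cite{Taussky} (see also \cite{ShivakumarChew}) to the moduli of the entries of an eigenvector. For stochastic $C$, convergence can also be derived from Markov chain theory and the strong components of a product graph \cite{NOU}.

The contribution of this paper is a proof in which the second and third stages disappear. We use the maximum argument once, and apply it to the vector $d$ of asymptotic oscillations of the agents' opinions. The prejudices cancel from the oscillations, leaving the inequality $d\le\La Wd$, where $\La$ and $W$ are the susceptibility and influence matrices. A positive maximum of $d$ can therefore occur only at an oblivious agent. This settles convergence for one topic and for many topics at once, as long as $C$ has bounded powers. Stability needs no further graph argument: for $C=-1$ a suitable trajectory alternates in sign, so it can converge only to zero. We also replace the eigenvector analysis in the necessity part of \cite[Theorem~3]{PPTF} by summing along a row.

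The remaining theorem of \cite{PPTF} concerns a gossip protocol with stochastic $C$ and no oblivious agents. It is deduced there from a general theorem on invariant distributions and ergodicity of random affine systems \cite[Theorem~1]{Ravazzi}. We prove it by summing the recursion over time, which works for every $C$ with bounded powers.

The individual tools are classical. Besides the maximum argument of \cite{Taussky}, we use the adapted norm of Rota and Strang \cite{RotaStrang}. Comparing upper and lower limits through a maximum principle is familiar from monotone numerical schemes \cite{BarlesSouganidis}. Expressing a time average through a martingale is standard in stochastic approximation \cite{PolyakJuditsky}, and the passage through perfect squares in our last proof is that of Rajchman's strong law \cite[Section~5.1]{Chung}. What we offer is their arrangement into a shorter proof; the criteria themselves belong to \cite{PPTF}.

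Section~\ref{sec.prelim} fixes the notation and Section~\ref{sec.model} recalls the models. Sections~\ref{sec.scalar}--\ref{sec.gossip} state the four theorems, numbered as in \cite{PPTF}. They are proved in Section~\ref{sec.proof}, and Section~\ref{sec.concl} contains closing comments.

\section{Preliminaries and Notation}\label{sec.prelim}

We write $\one$ for a column of ones and $I$ for an identity matrix. Inequalities between vectors or matrices are entrywise. The Euclidean norm is $\|\cdot\|$, and $\|X\|_\infty$ is the largest absolute row sum of a matrix $X$. A square matrix $X$ is \emph{stochastic} if $X\ge0$ and $X\one=\one$, and \emph{Schur stable} if its spectral radius satisfies $\rho(X)<1$. It is \emph{power bounded} if the sequence $X^k$ is bounded, and \emph{regular} if $X_*=\lim_{k\to\infty}X^k$ exists. Applying $X^k$ to an eigenvector shows that $\rho(X)\le1$ if $X$ is power bounded, and that $\rho(X)<1$ if $X^k\to0$.

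The Kronecker product $X\otimes Y$ is the matrix with blocks $x_{ij}Y$. Block multiplication gives $(X\otimes Y)(X'\otimes Y')=XX'\otimes YY'$.

For Theorems~\ref{thm.2} and~\ref{thm.4} only, we use Gelfand's formula \cite[Corollary~5.6.14]{HornJohnson}: every square matrix $X$ satisfies
\begin{equation}\label{eq.gelfand}
\rho(X)=\lim_{k\to\infty}\|X^k\|_\infty^{1/k}.
\end{equation}
In particular, the powers of a Schur stable matrix tend to zero.

\section{The FJ Model and Its Extension}\label{sec.model}

A network of $n$ agents is described by a stochastic matrix of influences $W=(w_{ij})\in\R^{n\times n}$ and a diagonal matrix $\La$ of susceptibilities $\la_1,\ldots,\la_n\in[0,1]$. Agent $i$ has an opinion $x_i(k)\in\R^m$ on $m$ topics and a prejudice $u_i\in\R^m$. Given a coupling matrix $C\in\R^{m\times m}$, the opinions obey
\begin{equation}\label{eq.model}
x_i(k+1)=\la_i\sum_{j=1}^n w_{ij}\,Cx_j(k)+(1-\la_i)u_i .
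\end{equation}
After stacking the vectors $x_i$ and $u_i$, this reads
\begin{equation}\label{eq.stack}
\begin{gathered}
x(k+1)=Mx(k)+Bu,\\
M=(\La W)\otimes C,\qquad B=(I-\La)\otimes I_m .
\end{gathered}
\end{equation}
The initial condition is $x(0)=u$ unless another is specified. The \emph{scalar FJ model} is the case $m=1$, $C=1$.

\begin{definition}\textbf{(Stability and convergence)}
The model is \emph{stable} if $\rho(M)<1$. It is \emph{convergent} if the solution with $x(0)=u$ has a limit for every $u$.
\end{definition}

The interaction graph has the set of arcs $\mathcal E=\{(i,j):w_{ij}>0\}$. Agent $j$ is \emph{reachable} from agent $i$ if $j=i$ or a directed walk leads from $i$ to $j$.

\begin{definition}\textbf{(Stubborn and oblivious agents)}
Agent $i$ is \emph{stubborn} if $\la_i<1$, and \emph{oblivious} if no stubborn agent is reachable from $i$.
\end{definition}

Give the oblivious agents the indices $n'+1,\ldots,n$. An arc starting at an oblivious agent also ends at one, so
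\[
W=\begin{bmatrix}W^{11}&W^{12}\\0&W^{22}\end{bmatrix},\qquad
\La=\begin{bmatrix}\La^{11}&0\\0&I\end{bmatrix},
\]
where $W^{22}$ is stochastic. Empty blocks are omitted when $n'=0$ or $n'=n$. We put $A=\La^{11}W^{11}$ and split $x$ and $u$ in the same way. Then \eqref{eq.stack} becomes
\begin{align}
x^1(k+1)&=(A\otimes C)x^1(k)+(\La^{11}W^{12}\otimes C)x^2(k)\notag\\
&\quad+\big((I-\La^{11})\otimes I_m\big)u^1,\label{eq.top}\\
x^2(k)&=\big((W^{22})^k\otimes C^k\big)x^2(0).\label{eq.bottom}
\end{align}

\section{Stability and Convergence of the Scalar Model}\label{sec.scalar}

For a single topic, the oblivious agents alone decide whether the opinions settle.

\begin{thm}\label{thm.1}\textbf{(Stability and convergence)}
The matrix $A=\La^{11}W^{11}$ is Schur stable. The scalar FJ model is stable if and only if it has no oblivious agents. If it has oblivious agents, it is convergent if and only if $W^{22}$ is regular, and then $x(k)$ tends to
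\begin{equation}\label{eq.lim1}
\begin{bmatrix}(I-A)^{-1}&0\\0&I\end{bmatrix}
\begin{bmatrix}I-\La^{11}&\La^{11}W^{12}W^{22}_*\\0&W^{22}_*\end{bmatrix}u .
\end{equation}
\end{thm}

\section{Stability and Convergence of the Multidimensional Model}\label{sec.multi}

In the next two theorems $C$ is an arbitrary real $m\times m$ matrix.

\begin{thm}\label{thm.2}\textbf{(Stability)}
The model \eqref{eq.stack} is stable if and only if $\rho(\La W)\rho(C)<1$. In that case $x(k)$ tends to
\begin{equation}\label{eq.lim2}
x'_C=(I-M)^{-1}Bu .
\end{equation}
When $\rho(C)=1$, the model is stable if and only if it has no oblivious agents.
\end{thm}

\begin{thm}\label{thm.3}\textbf{(Convergence)}
Suppose that oblivious agents exist. The model \eqref{eq.stack} is convergent if and only if $C$ is regular and, in addition, $C_*=0$ or $W^{22}$ is regular. In that case $x(k)$ tends to
\begin{equation}\label{eq.lim3}
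\begin{bmatrix}(I-A\otimes C)^{-1}&0\\0&I\end{bmatrix}Pu,
\end{equation}
where
\[
P=\begin{bmatrix}(I-\La^{11})\otimes I_m&(\La^{11}W^{12}W^{22}_*)\otimes CC_*\\
0&W^{22}_*\otimes C_*\end{bmatrix}
\]
and $W^{22}_*$ is read as $0$ if $W^{22}$ is not regular.
\end{thm}

\section{Gossip-Based Communication}\label{sec.gossip}

The asynchronous protocol of \cite{PPTF} starts at $x(0)=u$. At each step one arc is drawn uniformly from $\mathcal E$, independently of the earlier draws. If it is $(i,j)$, then only agent $i$ changes its opinion:
\begin{equation}\label{eq.gossip}
\begin{split}
x_i(k+1)={}&(1-\gamma^1_{ij}-\gamma^2_{ij})x_i(k)\\
&+\gamma^1_{ij}Cx_j(k)+\gamma^2_{ij}u_i .
\end{split}
\end{equation}
The weights, defined for $(i,j)\in\mathcal E$, are subject to
\begin{equation}\label{eq.gamma}
\begin{gathered}
\gamma^1_{ij}=\la_iw_{ij},\qquad 0\le\gamma^2_{ij}\le1-\gamma^1_{ij},\\
\sum_{j:(i,j)\in\mathcal E}\gamma^2_{ij}=1-\la_i .
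\end{gathered}
\end{equation}
One admissible choice is $\gamma^2_{ij}=(1-\la_i)w_{ij}$. We denote the time averages by $\bar x(k)=\frac1{k+1}\sum_{l=0}^kx(l)$.

\begin{thm}\label{thm.4}\textbf{(Ergodicity)}
Suppose that there are no oblivious agents, that $C$ is power bounded and that \eqref{eq.gamma} holds. Let $x'_C$ be given by \eqref{eq.lim2}. Then $\E x(k)\to x'_C$, and $\bar x(k)\to x'_C$ almost surely and in $L^p$ for $0<p<\infty$. Moreover, $\E\|\bar x(k)-x'_C\|^2=O(1/k)$.
\end{thm}

\begin{remark}\textbf{(Signed couplings)}
Theorem~4 of \cite{PPTF} is the case of stochastic $C$. The statement above also covers matrices with negative entries, for instance all those with $\|C\|_\infty\le1$. That negative entries could be allowed, and that the mean-square rate of \cite{Frasca} carries over to several topics, is remarked in \cite{PPTF} without proof.
\end{remark}

\section{Proofs}\label{sec.proof}

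The following lemma contains the only argument about walks in the graph. Theorem~\ref{thm.1} uses it just for $m=1$ and $C=\pm1$, when the norm in its proof is the absolute value.

\begin{lemma}\label{lem.main}
Let $C$ be power bounded, and let $x(k)$ satisfy \eqref{eq.model} with arbitrary $x(0)$ and $u$. If $x_i(k)$ converges for every oblivious agent $i$, then it converges for every $i$.
\end{lemma}
\begin{IEEEproof}
The norm $\|z\|_C=\sup_{k\ge0}\|C^kz\|$ satisfies $\|Cz\|_C\le\|z\|_C$. Since the right-hand side of \eqref{eq.model} is a convex combination, the opinions never leave a ball $\{\|z\|_C\le R\}$ that contains all $x_i(0)$ and $u_i$. Hence the oscillations
\[
d_i=\limsup_{p,q\to\infty}\|x_i(p)-x_i(q)\|_C
\]
are finite. By Cauchy's criterion, $x_i(k)$ converges exactly when $d_i=0$. Subtracting the equations \eqref{eq.model} for $k=p$ and $k=q$ removes $u_i$ and gives
\begin{equation}\label{eq.key}
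d_i\le\la_i\sum_{j=1}^n w_{ij}d_j .
\end{equation}
Suppose that $\delta=\max_jd_j>0$, and let $d_i=\delta$. Then \eqref{eq.key} forces $\la_i=1$, and $d_j=\delta$ whenever $w_{ij}>0$. Repeating this along walks, we get $\la_j=1$ for every $j$ reachable from $i$. So $i$ is oblivious and $d_i=0$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.1}]
Take $m=1$, $C=-1$, $u=0$, $x^1(0)=\one$ and $x^2(0)=0$. Then $x^2(k)\equiv0$, so $x^1(k)=(-1)^kA^k\one$ converges by Lemma~\ref{lem.main}. Its terms are alternately non-negative and non-positive, so the limit is zero. As $A^k\ge0$, this means that $A^k\to0$, and $A$ is Schur stable.

Now let $C=1$ and $x(0)=u$. Without oblivious agents, $\La W=A$ and the model is stable. With oblivious agents, the block triangular matrix $\La W$ inherits the eigenvalue $1$ from $W^{22}$, and the model is not stable. In this case Lemma~\ref{lem.main} shows that the model is convergent if and only if $x^2(k)=(W^{22})^ku^2$ converges for all $u^2$, that is, $W^{22}$ is regular. Letting $k\to\infty$ in \eqref{eq.top} and solving for the limit of $x^1(k)$ gives \eqref{eq.lim1}.
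\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.2}]
The absolute row sums of a Kronecker product are the pairwise products of those of its factors. Thus $\|M^k\|_\infty=\|(\La W)^k\|_\infty\|C^k\|_\infty$, and \eqref{eq.gelfand} yields $\rho(M)=\rho(\La W)\rho(C)$. If this number is less than one, then $x'_C$ is a fixed point of \eqref{eq.stack} and $x(k)-x'_C=M^k(u-x'_C)\to0$. If $\rho(C)=1$, then $\rho(M)=\rho(\La W)$ and Theorem~\ref{thm.1} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.3}]
Let $v_{ij}(k)$ be the entries of the stochastic matrix $(W^{22})^k$. If the model is convergent, then by \eqref{eq.bottom} each block $v_{ij}(k)C^k$ converges. The sum of these blocks over $j$ is $C^k$, so $C$ is regular. If $C_*$ has a non-zero entry in position $(a,b)$, then dividing $v_{ij}(k)(C^k)_{ab}$ by $(C^k)_{ab}$ for large $k$ shows that $v_{ij}(k)$ converges. Hence $C_*=0$ or $W^{22}$ is regular.

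Conversely, under the stated conditions \eqref{eq.bottom} gives $x^2(k)\to(W^{22}_*\otimes C_*)u^2$; when $C_*=0$ this uses only $0\le v_{ij}(k)\le1$. A regular matrix is power bounded, so $x(k)$ converges by Lemma~\ref{lem.main}. We saw above that $A^k\to0$. Therefore $(A\otimes C)^k=A^k\otimes C^k\to0$, and $I-A\otimes C$ is invertible. Letting $k\to\infty$ in \eqref{eq.top} gives \eqref{eq.lim3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.4}]
Since $\rho(C)\le1$, Theorems~\ref{thm.1} and~\ref{thm.2} give $\rho(M)<1$. The update \eqref{eq.gossip} is a convex combination, so the opinions stay in a fixed ball, as in Lemma~\ref{lem.main}.

Let $\alpha=1/|\mathcal E|$, and let $\E_k$ be the conditional expectation given the arcs drawn at steps $0,\ldots,k-1$. Averaging over the next arc and using \eqref{eq.gamma}, we find that $\E_kx_i(k+1)-x_i(k)$ equals
\[
\alpha\Big(-x_i(k)+\la_i\sum_jw_{ij}Cx_j(k)+(1-\la_i)u_i\Big).
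\]
Put $e(k)=x(k)-x'_C$ and $\xi(k)=x(k+1)-\E_kx(k+1)$. As $Bu=(I-M)x'_C$, we obtain
\begin{equation}\label{eq.error}
e(k+1)=e(k)-\alpha(I-M)e(k)+\xi(k).
\end{equation}
Here $\E_k\xi(k)=0$, and both $\|e(k)\|$ and $\|\xi(k)\|$ are bounded by a deterministic constant $K$.

Taking expectations gives $\E e(k)=((1-\alpha)I+\alpha M)^ke(0)$. This tends to zero, because the matrix in parentheses has spectral radius at most $1-\alpha+\alpha\rho(M)<1$.

Next, put $S(k)=\sum_{l<k}\xi(l)$. Summing \eqref{eq.error} over time gives
\begin{equation}\label{eq.sum}
\alpha(I-M)\big(\bar x(k-1)-x'_C\big)=\frac{S(k)+e(0)-e(k)}{k}.
\end{equation}
For $l<k$ we have $\E[\xi(l)^\top\xi(k)]=\E[\xi(l)^\top\E_k\xi(k)]=0$, whence $\E\|S(k)\|^2\le K^2k$. Since $I-M$ is invertible, \eqref{eq.sum} yields the mean-square estimate. Furthermore,
\[
\E\sum_{r\ge1}\frac{\|S(r^2)\|^2}{r^4}\le\sum_{r\ge1}\frac{K^2}{r^2}<\infty ,
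\]
so $S(r^2)/r^2\to0$ almost surely. For $r^2\le k<(r+1)^2$ we have
\[
\frac{\|S(k)\|}{k}\le\frac{\|S(r^2)\|}{r^2}+\frac{2K}{r}.
\]
Thus $S(k)/k\to0$ almost surely, and \eqref{eq.sum} shows that $\bar x(k)\to x'_C$ almost surely. Convergence in $L^p$ follows from the bounded convergence theorem.
\end{IEEEproof}

\begin{remark}\textbf{(The role of $C$)}
Power boundedness cannot simply be dropped from Lemma~\ref{lem.main}. For $n=m=1$, $\la_1=1/2$, $C=3$ and $x(0)=u=1$, no agent is oblivious and the opinion diverges. On the other hand, the proof uses only the inequality $\|Cz\|_C\le\|z\|_C$. The lemma therefore holds, with the same proof, if agent $i$ uses its own matrix $C_i$ in \eqref{eq.model} and all $C_i$ are non-expansive in one common norm. Models with individual coupling matrices are studied in \cite{Ye}.
\end{remark}

\section{Conclusion}\label{sec.concl}

The convergence criteria of \cite{PPTF} and the stability of the non-oblivious block all come from the inequality \eqref{eq.key}. The multidimensional stability criterion needs only Gelfand's formula in addition, and the ergodicity of the gossip protocol reduces to the identity \eqref{eq.sum}.

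The longer arguments retain their value for questions outside these four theorems. Tracking row sums identifies the first power of $A$ that contracts the maximum norm \cite{Azimzadeh}, and the approach of \cite{Ravazzi} gives a limiting distribution for the random opinions. The proofs above provide neither.

\end{document}
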